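# Negative Parameters Are Necessary for Dimension-Free Convergence of Deterministic Conjugate Gradient Methods with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient parameters are commonly truncated at zero to secure global convergence. We show that on convex functions this truncation can destroy convergence. Let the gradient be $L$-Lipschitz and let $R$ bound the distance from the starting point to a minimizer. There are three results. (i) For every deterministic rule that computes $\beta_k\ge0$ from past iterates, function values and gradients, there is a strictly convex function on $\ell^2$ on which the method with exact line search has error at least $cLR^2$ at every iteration. For the first $N$ iterations, $N+9$ variables suffice. The same holds for the untruncated Dai–Liao method, whatever its parameter $t$. (ii) Under worst-case strong Wolfe steps with a sufficiently small Armijo constant $\delta$, the best rate of a nonnegative rule is $N^{-\Theta(\delta)}$. (iii) A formula that allows negative values has error $O(LR^2/N)$ under either line search when $L$ is known. With exact line search it can use the optimal value in place of $L$, and it then reduces to the linear conjugate gradient method on quadratics.

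## 1. Introduction

We study the problem
$$\min f(x),\qquad x\in\mathcal H,\tag{1}$$
where $\mathcal H$ is $\mathbb R^n$ or $\ell^2$ and $f$ is convex with an $L$-Lipschitz gradient. A conjugate gradient (CG) method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{2}$$
where $g_k=\nabla f(x_k)$. Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step $\alpha_k>0$ either minimizes $f$ along the line (exact line search) or satisfies the strong Wolfe conditions
$$f_{k+1}\le f_k+\delta\langle g_k,s_k\rangle,\qquad |\langle g_{k+1},d_k\rangle|\le\sigma|\langle g_k,d_k\rangle|,\qquad 0<\delta<\sigma<1.\tag{3}$$

The Fletcher–Reeves (FR) [1], Dai–Yuan (DY) [2], Hestenes–Stiefel (HS) [3] and Polak–Ribière–Polyak (PRP) [4] parameters are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \beta_k^{DY}=\frac{\|g_k\|^2}{\langle d_{k-1},y_{k-1}\rangle},\quad \beta_k^{HS}=\frac{\langle g_k,y_{k-1}\rangle}{\langle d_{k-1},y_{k-1}\rangle},\quad \beta_k^{PRP}=\frac{\langle g_k,y_{k-1}\rangle}{\|g_{k-1}\|^2}.$$
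Powell [5] showed that PRP can cycle on a nonconvex function and advised against negative parameters. Gilbert and Nocedal [6] justified the truncation $\max\{\beta_k,0\}$. Accordingly, Dai and Liao (DL) [7] gave their formula in two versions, with $t\ge0$:
$$\beta_k^{DL}=\beta_k^{HS}-t\frac{\langle g_k,s_{k-1}\rangle}{\langle d_{k-1},y_{k-1}\rangle},\qquad \beta_k^{DL+}=\max\{\beta_k^{HS},0\}-t\frac{\langle g_k,s_{k-1}\rangle}{\langle d_{k-1},y_{k-1}\rangle}.\tag{4}$$
Many adaptive values of $t$ have been proposed, for example by Hager and Zhang [8]. Lu, Li and Pham [9], whose paper prompted this one, keep the untruncated version. They build $t$ from the positive part of the function-value term of Wei, Li and Qi [10],
$$\theta_{k-1}=2(f_{k-1}-f_k)+\langle g_{k-1}+g_k,s_{k-1}\rangle.\tag{5}$$

This raises three questions. Does truncation lose anything? Can function values help? Can the choice of $t$ help? We measure the error in the standard way, by the worst case of $(f_N-f^*)/(LR^2)$ over all dimensions, where $R\ge\|x_0-x^*\|$.

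The classical lower bound for first-order methods has order $N^{-2}$ [11, 12]. Karimi and Vavasis [13] attain it by combining CG with accelerated gradient steps. Das Gupta et al. [14] give strongly convex examples on which PRP and FR with exact line search do no better than steepest descent. Kuruzov et al. [15] construct slow trajectories for some subspace methods, and Ma and Zhang [16] exclude the rate $N^{-2}$ for predetermined heavy-ball schedules. These results concern how fast the error decreases.

The closest earlier results on failure concern exact line search. Todd [17] showed that directions satisfying an angle condition can miss the infimum of a continuously differentiable convex function. Bolte and Pauwels [18] showed that the iterates of steepest descent need not converge. We know of no earlier result that separates all nonnegative formulas from a signed one. We prove the following worst-case rates.

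| Parameter | Exact line search | Worst-case steps (3), small $\delta$ |
|---|---|---|
| Best deterministic nonnegative rule | $\Theta(1)$ | $N^{-\Theta(\delta)}$ |
| Signed formula of Section 2 | $O(1/N)$ | $O(1/N)$ |

The first row covers FR, DY, truncated PRP, DL+, steepest descent, and their restarted versions. With exact line search, untruncated PRP, HS and DL fail as well, for every $t$. In contrast, the negative part of (5) is exactly what repairs FR.

Section 2 presents the signed formula, and Section 3 proves the upper bounds. Section 4, the main part of the paper, proves the lower bounds.

## 2. New Conjugate Gradient Method

A line search may travel very far along a nearly flat line, and so carry the iterate away from $x^*$. We therefore keep a marked point
$$z_k=x_k+p_kd_{k-1},\qquad p_0=0,\tag{6}$$
on the current search line, and aim the next direction at $z_k-a_kg_k$ for some $a_k>0$. This gives $\beta_k=p_k/a_k$, which is negative precisely when the last search went past the marked point.

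Auxiliary points of this kind are familiar from quasi-monotone subgradient methods [19] and accelerated methods with line search [20]. Here the point is stored as one scalar, and no separate gradient step is taken.

**Algorithm 1.** Positive weights $\lambda_k$ are specified below.

- Step 0: choose $x_0$ and set $p_0=0$, $d_{-1}=0$, $k=0$.
- Step 1: stop if $g_k=0$.
- Step 2: set $a_k=\lambda_k+\max\{p_k\langle g_k,d_{k-1}\rangle,0\}/\|g_k\|^2$, $\beta_k=p_k/a_k$ and $d_k=-g_k+\beta_kd_{k-1}$.
- Step 3: find $\alpha_k$ by the line search and set $x_{k+1}=x_k+\alpha_kd_k$.
- Step 4: set $p_{k+1}=a_k-\alpha_k$, increase $k$ by one and return to Step 1.

With exact line search we have $a_k=\lambda_k$. The choice $\lambda_k=1/L$ then gives $\beta_k=1-L\alpha_{k-1}$. The doubled Polyak weight [21] $\lambda_k=2(f_k-f^*)/\|g_k\|^2$ gives
$$\beta_k=\Big(1+\frac{\theta_{k-1}}{2(f_k-f^*)}\Big)\beta_k^{FR}.\tag{7}$$
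On a quadratic, $\theta_{k-1}=0$, so (7) is the linear CG method.

## 3. Convergence Analysis

**Assumption 1.** The function $f$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

Put $\Delta_k=f_k-f^*$. We use the standard inequalities [12]
$$\langle g_k,x_k-x^*\rangle\ge\Delta_k+\frac{\|g_k\|^2}{2L},\qquad\|g_k\|^2\le2L\Delta_k,\qquad\Delta_0\le\frac{LR^2}2.\tag{8}$$

**Lemma 1.** Let Assumption 1 hold and put $m_k=\max\{\langle g_k,x_k-z_k\rangle,0\}$. Then Algorithm 1 satisfies
$$-a_k\langle g_k,d_k\rangle=\lambda_k\|g_k\|^2+m_k>0,\tag{9}$$
$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-\lambda_k\big(2\Delta_k+\|g_k\|^2/L-\lambda_k\|g_k\|^2-2m_k\big).\tag{10}$$

*Proof.* We have $z_{k+1}=x_k+a_kd_k=z_k-a_kg_k$, which gives (9). Moreover $z_{k+1}=z'-\lambda_kg_k$, where $z'$ is the projection of $z_k$ onto the half-space $\{z:\langle g_k,z-x_k\rangle\le0\}$. This half-space contains $x^*$, and $\langle g_k,z'-x_k\rangle=-m_k$. Expanding the square and using (8) gives (10). ∎

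**Theorem 1.** Let Assumption 1 hold.

(i) With exact line search and any weights $1/L\le\lambda_k\le2\Delta_k/\|g_k\|^2$, Algorithm 1 satisfies
$$\Delta_N\le\frac{LR^2}{2(N+1)}.$$

(ii) With any steps satisfying (3) and $\lambda_k=\lambda=(1-\sigma)/((1+\sigma)L)$, it satisfies
$$\Delta_N\le\frac{1+\sigma+\sigma/\delta}{1-\sigma}\cdot\frac{LR^2}{2(N+1)}.$$

*Proof.* (i) Here $m_k=0$. The term subtracted in (10) is concave in $\lambda_k$ and equals $2\Delta_k/L$ at both ends of the allowed interval. Hence $\sum_k\Delta_k\le LR^2/2$. The claim follows because $\Delta_k$ is nonincreasing.

(ii) By (3) and (9),
$$m_{k+1}\le\sigma\max\{a_k,\alpha_k\}|\langle g_k,d_k\rangle|\le\sigma(\lambda\|g_k\|^2+m_k)+\frac\sigma\delta(f_k-f_{k+1}).$$
Thus $\sum_{k\le N}m_k\le\frac{\sigma}{1-\sigma}\big(\lambda\sum_{k\le N}\|g_k\|^2+\Delta_0/\delta\big)$. When (10) is summed, the gradient terms cancel by the choice of $\lambda$. This leaves
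$$\sum_{k\le N}\Delta_k\le\frac{R^2}{2\lambda}+\frac{\sigma\Delta_0}{(1-\sigma)\delta},$$
and (8) finishes the proof. ∎

The next bound shows that the exponent in Theorem 4 below has the right order in $\delta$.

**Theorem 2.** Under Assumption 1 and (3), steepest descent satisfies $\Delta_N\le LR^2\,(2(1-\sigma)N)^{-\delta/(2+\delta)}$.

*Proof.* Put $R_k=\|x_k-x^*\|$ and $t_k=\Delta_k/(LR^2)\le1/2$. Since $\|g_k\|\ge\Delta_k/R_k$, the first condition in (3) gives $\|s_k\|\le R_k(1-t_{k+1}/t_k)/\delta$. Therefore $R_{k+1}\le R_k(t_k/t_{k+1})^{1/\delta}$, and $R_k\le Rt_k^{-1/\delta}$.

The second condition gives $\alpha_k\ge(1-\sigma)/L$. Hence $t_k-t_{k+1}\ge\delta(1-\sigma)t_k^{p+1}$ with $p=1+2/\delta$. It follows that $t_{k+1}^{-p}-t_k^{-p}\ge p\delta(1-\sigma)\ge2(1-\sigma)$, and we sum over $k$. ∎

## 4. Lower Bounds for Nonnegative Parameters

A *rule* computes $\beta_k$ deterministically from $(x_i,f_i,g_i)_{i\le k}$. It may also use $L$, $R$, $f^*$ and a prescribed number of iterations. It is *nonnegative* if $\beta_k\ge0$ whenever $\langle g_k,d_{k-1}\rangle\le0$. This includes DL+ with any $t_k\ge0$.

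We prescribe the data seen by the rule and interpolate afterwards. For data $(x_a,f_a,g_a)$, put
$$D(a,b)=f_a-f_b-\langle g_b,x_a-x_b\rangle.$$
The following criterion is due to Taylor, Hendrickx and Glineur [22]. We include a proof because we need it for infinite families.

**Lemma 2.** If $D(a,b)\ge\|g_a-g_b\|^2/(2L)$ for all $a,b$, then some convex $f$ with $L$-Lipschitz gradient has $f(x_a)=f_a$ and $\nabla f(x_a)=g_a$ for all $a$.

*Proof.* Let $\Phi(v)=\sup_b\{f_b+\|g_b\|^2/(2L)+\langle g_b,v-x_b\rangle\}$. The hypothesis says that at $v=x_a-g_a/L$ the supremum is attained by $b=a$. Thus $g_a\in\partial\Phi(x_a-g_a/L)$, and the Moreau envelope $f(x)=\min_v\{\Phi(v)+\frac L2\|x-v\|^2\}$ has the required properties. ∎

### 4.1. The Construction

The iterates will drift outward along an almost constant level of $f$. Their length scale $T_n$ grows while the gradients shrink in proportion. Each gradient pushes the direction toward new coordinates, through a vector $\nu_n$. It also opposes a running average $b_n$ of old directions, and this keeps a point near $x_0$ well below all the tangent planes. The difficulty is that the rule may turn the direction by an arbitrarily small angle, by a right angle, or by anything between.

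The letters $c,C$ denote positive absolute constants, and $A\asymp B$ means $cB\le A\le CB$. We fix a sufficiently small $\xi>0$, then $\eta>0$ sufficiently small in terms of $\xi$, then $\tau>0$ sufficiently small in terms of both. In Sections 4.1 and 4.2, $c$ and $C$ do not depend on these three numbers. Let $\omega\in[0,\xi]$.

The construction takes place in $\ell^2$ and starts in round $n=-7$. Choose two standard basis vectors $e',e''$ and put
$$x_{-7}=0,\quad u_{-8}=e',\quad e_{-8}=e'',\quad b_{-7}=e'/4,\quad\nu_{-7}=\eta e'+(1-\eta)e'',\quad T_{-7}=H_{-7}=1.$$
In round $n$ define
$$h_n=\frac{\langle\nu_n,u_{n-1}\rangle}{\langle b_n,u_{n-1}\rangle},\quad q_n=h_nb_n-\nu_n,\quad G_n=\frac{H_n}{T_n},\quad g_n=G_nq_n,\quad f_n=\tau H_n.\tag{11}$$
For $n\le0$ take $d_n=-g_n$. For $n\ge1$ take $d_n$ from the rule, started at $x_0$. Since $q_n\perp u_{n-1}$ and $\beta_n\ge0$, the unit vector $u_n=d_n/\|d_n\|$ has the form
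$$u_n=\mu_nu_{n-1}-\psi_nq_n,\qquad\mu_n\ge0,\quad\psi_n>0,\quad\mu_n^2+\psi_n^2\|q_n\|^2=1.\tag{12}$$
Put
$$\varepsilon_n=\frac{\psi_n}{\eta+\psi_n},\qquad\rho_n=\max\{\mu_n-\psi_nh_n,\ \xi\},\qquad\gamma_n=\frac{1-\rho_n}2.$$
Let $e_n=e_{n-1}$ if $\varepsilon_n<1/4$ and $\langle\nu_n,e_{n-1}\rangle<1/4$. Otherwise let $e_n$ be an unused basis vector, which we say is *introduced* in round $n$. Finally set
$$\begin{aligned}&\nu_{n+1}=(1-\varepsilon_n)\nu_n+\varepsilon_ne_n,&&b_{n+1}=(1-\gamma_n)\rho_nb_n+\gamma_nu_n,\\&x_{n+1}=x_n+\gamma_nT_nu_n,&&T_{n+1}=T_n\exp(\xi\gamma_n),\\&H_{n+1}=H_n\exp\big(-(\omega+\xi T_n^{-2})\psi_n^2\big).\end{aligned}\tag{13}$$
We write
$$E_{ij}=\sum_{i\le n<j}\varepsilon_n,\qquad\bar E_{ij}=\min\{1,E_{ij}\},\qquad\Gamma_{ij}=\sum_{i\le n<j}\gamma_n,\qquad\Gamma_n=\Gamma_{-7,n}.$$

**Lemma 3.** The construction is well defined, and for every $n$,
$$\tfrac3{16}\le\|\nu_n\|\le1,\quad\|b_n\|\le\tfrac12,\quad\langle b_n,u_{n-1}\rangle\ge\tfrac1{20},\quad\tfrac\eta{50}\le\langle\nu_n,u_{n-1}\rangle\le2\eta,\quad0\le\langle\nu_n,b_n\rangle\le2\eta,\tag{14}$$
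$$\begin{gathered}h_n\asymp\eta,\quad\tfrac16\le\|q_n\|\le2,\quad\psi_n\le6,\quad1-\mu_n\asymp\psi_n^2,\quad\gamma_n\asymp\psi_n(\psi_n+\eta),\\c\eta^2\varepsilon_n\le\gamma_n\le\varepsilon_n,\qquad\psi_nh_n\le2\gamma_n,\qquad\mu_n\ge1-3\gamma_n.\end{gathered}\tag{15}$$
If $e=e_n$ was introduced in round $l\le n$, then $E_{l+1,n+1}\le3/5$ and $\sum_{l<m\le n}\psi_m\le\eta$. Moreover, for $l\le m\le n$,
$$0\le\langle b_{m+1},e\rangle\le\langle u_m,e\rangle\le\eta\langle\nu_{m+1},e\rangle,\quad\langle b_{m+1},e\rangle\le C\eta^3,\quad\langle u_m,e\rangle\le\langle u_n,e\rangle+C\eta^3.\tag{16}$$

*Proof.* The initial vectors satisfy (14). Assume (14) up to index $n$.

The first four relations in (15) follow from (11) and (12). If $\rho_n>\xi$, then $2\gamma_n=1-\mu_n+\psi_nh_n$. If $\rho_n=\xi$, then $\mu_n\le2\xi$, $\psi_n\asymp1$ and $\gamma_n>1/3$. The other relations follow in both cases. For $\gamma_n\le\varepsilon_n$, note that $\varepsilon_n\ge1/2$ when $\psi_n\ge\eta$, and $\gamma_n\le C\eta^2\varepsilon_n$ otherwise.

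Next consider $e=e_n$. The case $l=n$ is trivial. If $l<n$, then $1-\prod_{l\le m<n}(1-\varepsilon_m)=\langle\nu_n,e\rangle<1/4$, and $\varepsilon_m<1/4$ for $l<m\le n$. This gives the two bounds on sums. In these rounds $\rho_m>\xi$, and the $\gamma_m$ sum to at most $C\eta^2$. Start from $\langle u_l,e\rangle=\langle b_{l+1},e\rangle=0$ and use
$$\langle u_m,e\rangle=\mu_m\langle u_{m-1},e\rangle-\psi_mh_m\langle b_m,e\rangle+\psi_m\langle\nu_m,e\rangle.$$
Induction gives $\langle u_m,e\rangle\ge\rho_m\langle u_{m-1},e\rangle$ and $0\le\langle b_{m+1},e\rangle\le\langle u_m,e\rangle$. Since $\langle\nu_m,e\rangle$ increases with $m$, summation gives the rest of (16).

It remains to prove (14) at $n+1$. We drop the index $n$ on scalars. We have $\nu_{n+1}=(1-w)\nu_l+we$ with $w\ge\varepsilon_l$. If $w<1/4$, then $e$ was introduced because $\langle\nu_l,e_{l-1}\rangle\ge1/4$. In either case some coordinate of $\nu_{n+1}$ is at least $3/16$. The upper bounds on the two norms are immediate. Next,
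$$\langle b_n,u_n\rangle\ge\mu/20-\psi h/4,\tag{17}$$
so $\langle b_{n+1},u_n\rangle\ge(1-6\gamma)/20-\gamma/2+\gamma\ge1/20$. Since $(1-\varepsilon)\psi=\eta\varepsilon$,
$$\langle\nu_{n+1},u_n\rangle=(1-\varepsilon)\mu\langle\nu_n,u_{n-1}\rangle+\eta\varepsilon\big(\|\nu_n\|^2-h\langle b_n,\nu_n\rangle\big)+\varepsilon\langle e_n,u_n\rangle.$$
This is at most $2\eta$ by (16). It is at least $\eta/50$ because $\|\nu_n\|^2>1/30$ and $(1-\varepsilon)(1-\mu)\le C\eta\varepsilon$. Finally, $\langle\nu_{n+1},b_n\rangle$ and $\langle\nu_{n+1},u_n\rangle$ both lie in $[0,2\eta]$, and hence so does $\langle\nu_{n+1},b_{n+1}\rangle$. ∎

**Lemma 4.** We have $q_{n+1}=(1-\varepsilon_n)q_n+\varepsilon_nr_n$, where
$$r_n=A_nb_n+A_n'u_n-e_n,\qquad A_n\asymp\eta\rho_n,\qquad0\le A_n'\le C\eta,\qquad\langle r_n,u_n\rangle=\eta\|q_n\|^2.\tag{18}$$
In particular $\|q_{n+1}-q_n\|\le4\varepsilon_n$. Also $\langle q_n,b_n\rangle\ge0$ for all $n$.

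*Proof.* By (13), the representation holds with
$$\varepsilon_nA_n=h_{n+1}(1-\gamma_n)\rho_n-(1-\varepsilon_n)h_n,\qquad A_n'=h_{n+1}\gamma_n/\varepsilon_n\le C\eta(\psi_n+\eta)^2.$$
The last identity in (18) follows from $q_{n+1}\perp u_n$.

If $\psi_n>\sqrt\eta$, then $1-\varepsilon_n\le\sqrt\eta$, which is much smaller than $\xi\le\rho_n$. The formula for $A_n$ then gives $A_n\asymp\eta\rho_n$. If $\psi_n\le\sqrt\eta$, then $\rho_n\ge1/2$, $A_n'\le C\eta^2$ and $\langle b_n,u_n\rangle\asymp1$ by (17). In this case $A_n\langle b_n,u_n\rangle=\eta\|q_n\|^2+\langle e_n,u_n\rangle-A_n'\asymp\eta$.

By (14), (16) and (17), $\langle r_n,b_n\rangle\ge c\eta\xi-C\eta^2>0$. Since $\langle q_{-7},b_{-7}\rangle=0$ and $\langle q_{n+1},b_{n+1}\rangle=(1-\gamma_n)\rho_n\langle q_{n+1},b_n\rangle$, the last claim follows by induction. ∎

The next lemma says that old components decay and keep their sign up to a relative error $O(\xi)$. Write $t^\pm=\max\{\pm t,0\}$. For a fixed vector $v$ put
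$$V_n=\langle v,u_n\rangle,\quad B_n=\langle v,b_n\rangle,\quad K_n=\langle v,\nu_n\rangle,\quad U_n=V_{n-1}-B_n,\quad M_n=4U_n^-+V_{n-1}^-.$$

**Lemma 5.** (i) If $\|v\|\le1$ and $v$ is orthogonal to all basis vectors introduced in rounds $\ge i$, then $|B_n|+|V_{n-1}|\le C\exp(-\Gamma_{in}/2)$ for $n\ge i$.

(ii) For any $v$, if $K_n\ge0$, then $M_{n+1}\le(1-\gamma_n/2)M_n+C\xi\gamma_nB_n^+$.

*Proof.* Let $\chi_n=\rho_n-\mu_n+\psi_nh_n$. It lies in $[0,2\xi]$ and vanishes unless $\rho_n=\xi$. With $W_n=\mu_nU_n-\chi_nB_n+\psi_nK_n$, equations (12) and (13) give
$$U_{n+1}=(1-\gamma_n)W_n,\qquad B_{n+1}=(1-2\gamma_n)B_n+\gamma_nW_n,\tag{19}$$
$$V_n=\mu_nU_n+(\mu_n-\psi_nh_n)B_n+\psi_nK_n=\psi_nh_nU_n+(\mu_n-\psi_nh_n)V_{n-1}+\psi_nK_n.\tag{20}$$

(i) The vector $e_{i-1}$ remains in use for rounds whose $\varepsilon_n$ sum to at most $3/5$. Afterwards $K_{n+1}=(1-\varepsilon_n)K_n$. Thus $|K_n|\le C\exp(-E_{in})$. By (19), the quantity $S_n=2|U_n|+|B_n|$ satisfies
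$$S_{n+1}\le(1-\gamma_n/2)S_n+C\varepsilon_n\exp(-E_{in}).$$
The claim follows because $\Gamma_{in}\le E_{in}$ and $\sum_n\varepsilon_n\exp(-E_{in}/2)\le C$.

(ii) If $\chi_n=0$, then $U_{n+1}^-\le(1-\gamma_n)U_n^-$ and $V_n^-\le2\gamma_nU_n^-+(1-2\gamma_n)V_{n-1}^-$. Hence $M_{n+1}\le(1-\gamma_n/2)M_n$.

Otherwise $\mu_n$, $\chi_n$ and $\psi_nh_n$ are at most $2\xi$, and $\gamma_n>1/3$. Use the first form of (20) if $\mu_n<\psi_nh_n$, and the second form if not. Together with (19), this gives $M_{n+1}\le C\xi(M_n+B_n^+)$, which suffices. ∎

### 4.2. The Interpolation Inequalities

**Lemma 6.** There is $\kappa>0$, depending only on $\xi$ and $\eta$, such that for all $i<j$:

(i) $\langle q_i,x_i-x_j\rangle\ge\kappa T_i\bar E_{ij}^2$.

(ii) The number $O_j=\langle q_j,x_j-x_i\rangle$ is nonnegative. If $E_{ij}\ge3$, then $O_j\ge\kappa T_j$. If $E_{ij}<3$, then $O_j/T_j+\sum_{i\le n<j}\varepsilon_n^2\ge\kappa E_{ij}^2$.

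(iii) $\langle u_{j-1},x_j-x_i\rangle\ge0$.

*Proof.* (i) Take $v=-q_i$, so that the quantity to be bounded is $\sum_{i\le n<j}\gamma_nT_nV_n$. We have $V_{i-1}=0$, and $B_i\le0$ by Lemma 4. Hence $M_i=0$.

Also $K_i>0$ by (14). For $n\ge i$, the product $\langle v,e_n\rangle$ is either zero or, when $e_n=e_{i-1}$, equal to $\langle\nu_i,e_n\rangle-h_i\langle b_i,e_n\rangle$. The latter is nonnegative by (16). Thus $K_n\ge0$ for all $n\ge i$.

Lemma 5(ii) and the recursion for $b_n$ now give
$$V_n^-\le C\xi\sum_{m=i}^n\gamma_mB_m^+\exp(-\Gamma_{mn}/2),\qquad B_m^+\le C\sum_{l=i}^{m-1}\gamma_lV_l^+\exp(-\Gamma_{lm}).$$
Since $T_n=T_m\exp(\xi\Gamma_{mn})$, exchanging the order of summation yields
$$\sum_{i\le n<j}\gamma_nT_nV_n^-\le C\xi\sum_{i\le n<j}\gamma_nT_nV_n^+.$$
It therefore suffices to bound the sum on the right from below.

Let $m<j$ be the last index with $E_{im}\le1/100$. For $i\le n\le m$, Lemma 4 gives $\langle q_i,q_n\rangle\ge1/50$, so $V_n\ge\mu_nV_{n-1}+\psi_n/50$. The product of the $\mu_n$ with $i\le n<m$ is at least $1/2$. Moreover, either $\mu_m\ge1/2$ or $\psi_m\asymp1$. Hence $V_n\ge c\sum_{l=i}^n\psi_l\ge c\eta E_{i,n+1}$ for $i\le n\le m$, and
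$$\sum_{n=i}^m\gamma_nT_nV_n\ge c\eta^3T_iE_{i,m+1}^2\ge c\eta^3T_i\bar E_{ij}^2.$$

(ii) and (iii). Call a family of numbers $(w_l)_{l<n}$ *admissible* if
$$w_l\ge c\ \text{ when }\Gamma_{l+1,n}\le\tfrac1{200},\qquad w_l\ge-C\xi\exp(-\Gamma_{ln}/4)\ \text{ for all }l<n.$$
The indices of the first kind in $[i,n)$ have total weight $\sum\gamma_l\ge\min\{1/200,\Gamma_{in}\}$. Other indices occur in $[i,n)$ only if $\Gamma_{in}>1/200$. As $\xi$ is small, an admissible family satisfies
$$\sum_{i\le l<n}\gamma_lT_lw_l\ge cT_n\min\{1,\Gamma_{in}\}.\tag{21}$$

Take $v=u_l$. Then $M_{l+1}=0$, and $K_n\ge0$ for $n>l$ by (14) and (16). The two parts of Lemma 5 give $V_{n-1}^-\le C\xi\exp(-\Gamma_{ln}/4)$. The same bound holds for $B_n^-$, since $B_{n+1}^-\le(1-\gamma_n)B_n^-+\gamma_nV_n^-$. In addition,
$$V_l=1,\quad B_{l+1}\ge\tfrac1{20},\quad V_n\ge V_{n-1}-4\gamma_n,\quad B_{n+1}\ge B_n-3\gamma_n\qquad(n>l).$$
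Thus the families $\langle u_{n-1},u_l\rangle$ and $\langle b_n,u_l\rangle$ are admissible. The first of them proves (iii).

We claim that $\langle r_n,u_l\rangle/(\eta\rho_n)$ is admissible too. Since $\mu_n\le2\rho_n$ and $\eta\le\xi^2$,
$$\langle u_n,u_l\rangle\ge\mu_nV_{n-1}-\psi_nh_nB_n\ge-C\xi\rho_n\exp(-\Gamma_{ln}/4).$$
With (18), this settles the indices for which $\langle e_n,u_l\rangle=0$. For any other index, $e_n$ was introduced before round $l$, so $\|u_l-u_n\|\le C\eta$ by Lemma 3. Then (16) and (18) give $\langle r_n,u_l\rangle\ge\langle r_n,u_n\rangle-C\eta^2\ge c\eta$. This proves the claim.

By (21), $\langle r_n,x_n-x_i\rangle\ge c\xi\eta^3T_n\bar E_{in}$. Since $q_{n+1}\perp u_n$, we have $O_{n+1}=(1-\varepsilon_n)O_n+\varepsilon_n\langle r_n,x_n-x_i\rangle$, with $O_i=0$. Consequently,
$$O_j\ge c\xi\eta^3\sum_{i\le n<j}\varepsilon_nT_n\bar E_{in}\prod_{n<m<j}(1-\varepsilon_m).\tag{22}$$

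If $E_{ij}\ge3$, let $l$ be the last index with $E_{lj}\ge1$. For $l\le n<j$ we have $\bar E_{in}=1$ and $T_n\asymp T_j$. The corresponding weights $\varepsilon_n\prod(1-\varepsilon_m)$ sum to at least $1/2$, which gives $O_j\ge\kappa T_j$.

If $E_{ij}<3$, the assertion is trivial when some $\varepsilon_n\ge1/4$. Otherwise the products in (22) are at least $c$, and we use $2\sum\varepsilon_nE_{in}=E_{ij}^2-\sum\varepsilon_n^2$. ∎

We add one more data point, indexed by $*$:
$$x_*=\tfrac12(x_{-7}+x_0),\qquad f_*=0,\qquad g_*=0.$$
It does not depend on the rule, and $\|x_0-x_*\|\le4$.

**Lemma 7.** There is $\kappa'>0$, depending only on $\xi,\eta,\tau$, such that for $i<j$,
$$\|g_i-g_j\|\le CG_i\bar E_{ij},\qquad D(j,i)\ge\kappa'H_i\bar E_{ij}^2,\qquad D(i,j)\ge\kappa'G_i^2\bar E_{ij}^2.\tag{23}$$
Also $D(i,*)\ge\tau H_i$ and $D(*,i)\ge\tau H_i$ for all $i$. Hence the hypothesis of Lemma 2 holds with a constant that depends neither on the rule nor on $\omega$.

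*Proof.* We have $G_n^2\le H_n\le1$ and $1-C\xi\gamma_n\le G_{n+1}/G_n\le1$. With Lemma 4, this gives the first inequality.

Since $\psi_n\le C\varepsilon_n$, we have $f_i-f_j\le C\tau H_i\bar E_{ij}^2$. The second inequality follows from Lemma 6(i), because $\tau$ is much smaller than $\kappa$.

For the third, $D(i,j)=\tau(H_i-H_j)+H_jO_j/T_j$. If $E_{ij}\ge3$, this is at least $\tau H_i$. If $E_{ij}<3$, then $H_n\asymp H_i$ and $T_n\asymp T_i$ for $i\le n\le j$. Thus $H_i-H_j\ge c\xi\eta^2G_i^2\sum_{i\le n<j}\varepsilon_n^2$, and Lemma 6(ii) applies.

Clearly $D(i,*)=\tau H_i$. The seven preliminary rounds have $\mu_n=0$, so $E_{-7,0}\ge6$. By Lemma 6, both $\langle g_i,x_i-x_{-7}\rangle$ and $\langle g_i,x_i-x_0\rangle$ are nonnegative, and one of them is at least $\kappa H_i$. Hence $D(*,i)\ge(\kappa/2-\tau)H_i\ge\tau H_i$. ∎

From now on $\xi,\eta,\tau$ are fixed numbers and are absorbed into $c$ and $C$. Since $\psi_n^2\le C\gamma_n$ and $\sum_n\gamma_nT_n^{-2}\le C$, we have
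$$f_n\ge c\exp(-C\omega\Gamma_n).\tag{24}$$
Rescaling the variable and the objective carries nonnegative rules to nonnegative rules. It therefore suffices to prove the theorems below for one absolute value of $L$ and for $R=4$.

### 4.3. Exact Line Search

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every nonnegative rule and all $L,R>0$, there are a strictly convex function $f$ on $\ell^2$ and a point $x_0$ satisfying Assumption 1 such that method (2) with exact line search has
$$f(x_k)-f^*\ge cLR^2\qquad\text{for all }k\ge0.$$
For each $N$, the same inequality holds for all $k\le N$ on a strictly convex function of $N+9$ variables that satisfies Assumption 1.

*Proof.* Take $\omega=0$. Lemmas 2 and 7 give a convex function with minimizer $x_*$ and $f^*=0$. Each $x_{k+1}$ minimizes it along its search line, because $g_{k+1}\perp d_k$. By (24), $f_k\ge c$.

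It remains to obtain strict convexity, which makes the line minimizers unique. By Lemma 5(i), each basis vector $e$ has a constant $C_e$ with $|\langle e,u_n\rangle|\le C_e\exp(-\Gamma_n/2)$ for all $n$. Since $G_i\ge c\exp(-\xi\Gamma_i)$, after enlarging $C_e$ we have
$$|\langle e,x_j-x_i\rangle|\le C_eG_i\bar E_{ij}\quad(i<j),\qquad|\langle e,x_i-x_*\rangle|\le C_e.$$
By Lemma 7, there are weights $w_e\in(0,1)$ so small that $Q(v)=\frac12\sum_ew_e\langle e,v\rangle^2$ satisfies $Q(x_a-x_b)\le D(a,b)/2$ for all $a,b$.

Subtract the values and gradients of $Q(x-x_*)$ from the data. Each $D(a,b)$ falls by at most one half. Each gradient difference changes by a vector of squared norm at most $D(a,b)$. So Lemma 2 still applies, with a larger absolute $L$. Adding $Q(x-x_*)$ back gives a strictly convex interpolant.

For the last assertion, restrict $f$ to the span of $N+9$ basis vectors that include all those used before round $N$. ∎

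**Corollary 1.** The conclusion of Theorem 3 holds for the untruncated HS and PRP methods, and for the untruncated DL method with any real parameters $t_k$.

*Proof.* With exact line search these methods coincide. We run the construction with $\max\{\beta_k^{PRP},0\}$ and show that the truncation is never active. Put $Y_n=1/(\psi_n\|q_n\|^2)$, so that $Y_0\le6$. We have
$$\beta_{n+1}^{PRP}=\frac{G_{n+1}\|q_{n+1}\|^2}{G_n\|q_n\|^2}\,Z_n,\qquad Z_n=\frac{G_{n+1}}{G_n}-\frac{\langle q_{n+1},q_n\rangle}{\|q_{n+1}\|^2}.$$
In this proof $c$ and $C$ are again independent of $\xi$ and $\eta$.

Suppose $\psi_n\ge\sqrt\eta$. Then $e_n$ is new, and Lemma 4 gives $\langle q_{n+1},q_n\rangle=(1-\varepsilon_n)\|q_n\|^2+O(\eta)$, where $1-\varepsilon_n\asymp\eta Y_n$. Therefore
$$0<1-C\xi-C\sqrt\eta\le Z_n\le1-c\eta Y_n+C\eta.$$
Since $\|d_n\|=G_n/\psi_n$, it follows that
$$Y_{n+1}^2=\|q_{n+1}\|^{-2}+Z_n^2Y_n^2\le Y_n^2+C-c\eta Y_n^3.$$
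This recursion keeps $Y_n\le C\eta^{-1/3}$, which in turn keeps $\psi_n\ge c\eta^{1/3}\ge\sqrt\eta$. By induction, $\beta_{n+1}^{PRP}>0$ for all $n\ge0$. ∎

**Remark 1.** Formula (7) has error at most $LR^2/(2N+2)$ by Theorem 1. Its truncation at zero is a nonnegative rule, and so is the formula obtained by replacing $\theta_{k-1}$ with $\max\{\theta_{k-1},0\}$. By Theorem 3, both can fail to converge.

### 4.4. Wolfe Line Search

**Theorem 4.** There are absolute constants $c,C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $\delta<\sigma<1$. For every nonnegative rule, all $L,R>0$ and every $N\ge1$, there are a finite-dimensional problem satisfying Assumption 1 and a run of (2) with steps satisfying (3) such that
$$f(x_N)-f^*\ge cLR^2N^{-C\delta}.$$

*Proof.* In the construction, $|\langle g_n,s_n\rangle|\le CH_n\psi_n^2$ and $f_n-f_{n+1}\ge c\,\omega H_n\psi_n^2$. Take $\omega=C\delta$ with $C$ large enough for (3) to hold. This is allowed when $\delta_0$ is small. Put $P=N/\delta$, which we may assume to exceed any given absolute constant.

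*Step 1: stopping the construction.* Let $J-1$ be the first $n\in[0,N-1]$ with $T_n\ge P^9$ and $\gamma_n\ge1/N$. If there is none, put $J=N$. In both cases $\Gamma_J\le C\log P$. Since $\delta^\delta\ge1/2$, (24) gives
$$f_J\ge cN^{-C\delta}.\tag{25}$$
If $J=N$, we are done. Otherwise put $\varrho=\sqrt{H_J}\,P^{-6}$ and $u=u_{J-1}$. Then $N^3\|g_J\|^2\le\varrho^2$.

*Step 2: the remaining iterations.* We confine them near $x_J$ by means of the classical quadratic chain [12]. Let $v_1,\dots,v_{N+1}$ be coordinates of $x$ that have not been used, and put $v_0=\varrho$. Define
$$\mathcal E(x)=\big(\langle u,x-x_J\rangle^+\big)^2+\sum_{j=0}^N(v_j-v_{j+1})^2,\qquad\varphi(x)=f_J+\langle g_J,x-x_J\rangle+\frac{\mathcal E(x)-\varrho^2}2.$$
At $x_J$ and at all later iterates, report the value and gradient of $\varphi$. The step into $x_J$ remains valid, since $\varphi(x_J)=f_J$ and $\nabla\varphi(x_J)\perp u$.

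Let $\ell(x)=\sum_{j=1}^{N+1}jv_j$. At most $N-1$ steps remain, so $v_{N+1}=0$ on every search line. There we have $\ell(\nabla\varphi)=-\varrho$ and $\langle g_J,\nabla\varphi\rangle=\|g_J\|^2$. Both functionals vanish on $u$. Thus every point $x$ on a search line satisfies
$$\langle g_J,x-x_J\rangle=-\|g_J\|^2\ell(x)/\varrho,\qquad|\ell(x)|\le N^3\sqrt{\mathcal E(x)},$$
and therefore
$$\varphi(x)-f_J\ge-\varrho\sqrt{\mathcal E(x)}+\tfrac12\big(\mathcal E(x)-\varrho^2\big)\ge-\varrho^2.\tag{26}$$

We can consequently take each step to be the first one at which the slope equals $\sigma$ times its initial value. This step satisfies (3). It also leaves a negative slope, so the next parameter is nonnegative and the next direction is a descent direction.

At each such iterate $w$, (26) gives $\sqrt{\mathcal E(w)}\le3\varrho$, whence $\|\nabla\varphi(w)-g_J\|\le6\varrho$. Moreover,
$$w-x_J=tu-\sum_lt_l\nabla\varphi(x_l),\qquad t,t_l\ge0,\qquad\sum_lt_l=\ell(w)/\varrho\le3N^3.$$
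Since $\langle u,w-x_J\rangle\le3\varrho$, we obtain $t\le CN^3\varrho$ and $\|w-x_J\|\le CN^3\varrho$.

*Step 3: interpolation.* The points $w$, including $x_J$ with its new gradient, satisfy the hypothesis of Lemma 2 among themselves, because $\varphi$ is convex with a $4$-Lipschitz gradient. Let $i<J$ or $i=*$. Below, $D(i,J)$ and $D(J,i)$ refer to the original data.

The vector $x_i-x_J$ has no component along the new coordinates. By convexity of $\varphi$ and Lemma 6(iii),
$$D(i,w)\ge D(i,J)+\langle u,w-x_J\rangle^+\langle u,x_J-x_i\rangle\ge D(i,J).$$
By (26),
$$D(w,i)\ge D(J,i)-\varrho^2-CN^3\varrho\|g_i\|.$$

For $i<J$, the bound $\gamma_{J-1}\ge1/N$ and Lemma 7 give $D(J,i)\ge cH_i/N^2$. It also gives $D(i,J)\ge f_{J-1}-f_J\ge c\delta H_J/N^2$. For $i=*$, both quantities are at least $\tau H_J$. Since $\|g_i\|\le2H_i$ for $i<J$, the choice of $\varrho$ yields
$$D(w,i)\ge\tfrac12D(J,i)\ge\varrho^2,\qquad D(i,w)\ge D(i,J)\ge\varrho^2.$$
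As $\|\nabla\varphi(w)-g_i\|^2\le2\|g_J-g_i\|^2+72\varrho^2$, Lemma 2 applies to all the data with an absolute $L$. Finally, $f(x_N)\ge f_J-\varrho^2\ge f_J/2$, and (25) completes the proof. ∎

**Remark 2.** If $\sigma-\delta_1>\delta$, then conditions (3) with parameters $(\delta,\sigma-\delta_1)$ imply the modified weak Wolfe–Powell conditions of [23] with parameters $(\delta,\delta_1,\sigma)$. These are the conditions used in [9]. Theorem 4 therefore applies to that line search when $\delta\le\delta_0$.

## 5. Conclusion

On smooth convex functions, a deterministic CG method with exact line search needs negative parameters in order to have any dimension-free guarantee in terms of $L\|x_0-x^*\|^2$. Function values cannot rescue a nonnegative rule, and no Dai–Liao parameter can rescue the untruncated formula. A signed correction of FR by the term (5) does succeed. Under worst-case Wolfe steps with small $\delta$, the gap is between $N^{-\Theta(\delta)}$ and $O(1/N)$.

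These results have several limits. Our examples have very large level sets and very long steps. They do not contradict bounds stated in terms of the level-set diameter, and they do not cover line searches that cap the step length. The rules see data only at the iterates, and in Theorem 4 the Wolfe steps are chosen adversarially. The constants $c$ and $\delta_0$ given by the proof are very small. We have not determined the best rate of signed rules, nor whether randomized nonnegative rules can do better.
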